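# Cluster Structure Determines Function Class Complexity up to One Logarithm, with Applications to Transduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the Rademacher complexity of any function class defined by convex penalties on pairs of points is determined, up to one logarithm, by a single clustering of the domain. In particular, we obtain an explicit formula, accurate to this factor, for the complexity of bounded-cut classifiers on every weighted graph and every sample. The logarithm involves only the complexity itself, not the size of the graph. It cannot be improved, and the theorem fails for penalties on triples.

## 1 INTRODUCTION

Lever (2010) showed that a function class is small when its domain clusters well in a metric dual to the regularizer. His main example was the class $\mathcal H_\phi$ of binary labelings of a graph with cut at most $\phi$. His motivation was the question, raised in (Hanneke, 2006), of which properties of a graph govern the difficulty of learning its labeling. Upper bounds on the complexity of $\mathcal H_\phi$ have been given in terms of resistance clustering (Lever, 2010), edge connectivity (Kleinberg et al., 2004; Hanneke, 2006) and the Laplacian spectrum (Pelckmans et al., 2007). None comes with a converse valid on every graph, and the first two are polynomially loose on the square grid.

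We give a two-sided answer. For a sample $\mathcal S$ of $m$ vertices, put

$$\kappa=\frac1m\max_{\mathcal C}\sum_{A\in\mathcal C}\sqrt{|A\cap\mathcal S|},$$

where $\mathcal C$ ranges over the partitions of the vertices that cut edges of total weight at most $\phi$. We prove that, for a universal constant $C$,

$$\frac{\kappa}{\sqrt2}\le\widehat{\mathcal R}_{\mathcal S}(\mathcal H_\phi)\le C\kappa\log\frac e\kappa .$$

Both ends are attained up to constants. The lower bound comes from fixing a clustering in advance and taking a majority vote in each cluster. The upper bound says that choosing the cut after seeing the random labels gains at most a logarithm over this strategy.

This is one case of a theorem about all convex regularizers built from pairs of points. It covers Laplacians, $p$-energies, total variation on directed graphs and hypergraphs, Lipschitz constraints and monotonicity. For each such class, a hypercube of disjointly supported bumps, the classical device for lower bounds (Assouad, 1983), accounts for the whole Rademacher complexity up to the same logarithm.

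The proof keeps Lever's idea that hypotheses induce a geometry on the domain. In place of the dual norm, we use metrics induced by random hypotheses that fit Gaussian noise. We then apply the theorem to transductive risk and to monotone classification on an arbitrary partial order.

## 2 PRELIMINARIES

Let $\mathcal X$ be a finite domain and $\mathcal S=(x_1,\dots,x_m)$ a sample from it, with repetitions allowed. For $h:\mathcal X\to\mathbb R$ write $h_{\mathcal S}=(h(x_1),\dots,h(x_m))$, and let $\|h\|_{\mathcal S}$ be the unnormalized Euclidean norm of this vector. For $A\subseteq\mathcal X$ write $|A|_{\mathcal S}=|\{j:x_j\in A\}|$. For a class $\mathcal H$ write $\mathcal H_{\mathcal S}=\{h_{\mathcal S}:h\in\mathcal H\}$. The symbols $C,C_0,C_1$ denote universal constants. The function $x\log(e/x)$, taken to be $0$ at $0$, is increasing and concave on $[0,1]$.

**Definition** With $\sigma$ uniform on $\{-1,1\}^m$, the *empirical Rademacher complexity* of $\mathcal H$ is

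$$\widehat{\mathcal R}_{\mathcal S}(\mathcal H):=\frac1m\,\mathbb E\sup_{h\in\mathcal H}\langle\sigma,h_{\mathcal S}\rangle .$$

With $g$ standard Gaussian in $\mathbb R^m$, the *Gaussian width* of $T\subseteq\mathbb R^m$ is $\gamma(T):=\mathbb E\sup_{v\in T}\langle g,v\rangle$.

We use four standard facts.

1. Khintchine's inequality: $\mathbb E|\langle\sigma,a\rangle|\ge\|a\|/\sqrt2$ (Szarek, 1976).
2. Gaussian comparison: $m\widehat{\mathcal R}_{\mathcal S}(\mathcal H)\le\sqrt{\pi/2}\,\gamma(\mathcal H_{\mathcal S})$.
3. The Gaussian Poincaré inequality: a real $\lambda$-Lipschitz function of $g$ has variance at most $\lambda^2$.
4. Let $g'$ be an independent copy of $g$, and put $g_s=\sqrt{1-s}\,g'+\sqrt s\,g$. For bounded measurable $f:\mathbb R^m\to\mathbb R$,

$$\operatorname{Var}f(g)=\int_0^1\mathbb E_{g'}\big\|\mathbb E_g[f(g_s)\,g]\big\|^2\,\frac{ds}s. \tag{1}$$

To verify (1), expand $f$ in Hermite polynomials. The component of degree $k\ge1$ contributes its squared norm times $\int_0^1k(1-s)^{k-1}ds=1$.

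## 3 CHARACTERIZING COMPLEXITY BY DOMAIN STRUCTURE

**Definition** A *weighted clustering* is a finite family $(\psi_i)$ of real functions on $\mathcal X$ with disjoint supports. The *size* of cluster $i$ is $\|\psi_i\|_{\mathcal S}$. A class $\mathcal H$ *shatters* the clustering if there is a function $c$ such that

$$c+\sum_i\epsilon_i\psi_i\in\mathcal H\qquad\text{for all choices of }\epsilon_i\in\{-1,1\}.$$

For $t>0$, let $N(t)$ be the largest number of clusters of size at least $t$ in a clustering shattered by $\mathcal H$. The *cluster complexity* of $\mathcal H$ is

$$\kappa_{\mathcal S}(\mathcal H):=\frac1m\sup\Big\{\sum_i\|\psi_i\|_{\mathcal S}\;:\;\mathcal H\text{ shatters }(\psi_i)\Big\}.$$

### 3.1 PAIRWISE CLASSES

**Definition** A *pair penalty* is a convex function $\varphi:\mathbb R^{\mathcal X}\to[0,\infty)$ that depends on at most two coordinates and satisfies $\varphi(0)=0$. A nonempty class is *pairwise* if it has the form

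$$\mathcal H=\{h:\mathcal X\to[-1,1]\;:\;F(h)\le\alpha\},\qquad F(h)=\Phi(\varphi_1(h),\dots,\varphi_q(h)),$$

where the $\varphi_k$ are pair penalties and $\Phi:[0,\infty)^q\to\mathbb R$ is continuous, convex and nondecreasing in each argument.

A pairwise class is compact and convex. It need not be symmetric, and $F$ need not be strongly convex. Points outside the sample may appear in $F$, as unlabeled data do.

#### 3.1.1 Examples

1. **Graph regularizers.** We may take $F(h)=\sum_{\{x,y\}}w_{xy}|h(x)-h(y)|^p$ for any $p\ge1$ and $w_{xy}\ge0$. The quadratic forms of normalized and signed Laplacians are also sums of pair penalties.

2. **Directed graphs and hypergraphs.** We may take $\sum_{x,y} w_{xy}(h(x)-h(y))_+$ or $\sum_e w_e\max_{x,y\in e}|h(x)-h(y)|$.

3. **Shape constraints.** The bounded Lipschitz functions for any metric form a pairwise class. So do the bounded monotone functions for any partial order.

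4. **Intersections.** A nonempty intersection of two pairwise classes is pairwise, using $\max(F_1-\alpha_1,F_2-\alpha_2)$. This includes localization by $\|h\|_{\mathcal S}\le r$.

### 3.2 FROM RANDOM HYPOTHESES TO CLUSTERINGS

Fix a pairwise class $\mathcal H$. A random element $h$ of $\mathcal H$ maps the domain into the space $L_1$ of integrable random variables by

$$x\mapsto z_x:=h(x)-\mathbb Eh(x).$$

Our first lemma turns Lipschitz functions on this image back into hypotheses. It is the only step that uses the pairwise structure.

**Lemma 3.1.** *Let $\Psi:L_1\to\mathbb R$ be 1-Lipschitz, with $\Psi(az)=a\Psi(z)$ for all real $a$. Then the function $h'(x):=\frac12\mathbb Eh(x)+\frac14\Psi(z_x)$ belongs to $\mathcal H$.*

**Proof** Fix $x,y\in\mathcal X$. For all real $a,b$,

$$|a\Psi(z_x)+b\Psi(z_y)|=|\Psi(az_x)-\Psi(-bz_y)|\le\|az_x+bz_y\|_1 .$$

So $az_x+bz_y\mapsto a\Psi(z_x)+b\Psi(z_y)$ is a well-defined linear functional of norm at most 1. By the Hahn–Banach theorem there is a random variable $Z$ with $|Z|\le1$ such that $\Psi(z_x)=\mathbb E[Zz_x]$ and $\Psi(z_y)=\mathbb E[Zz_y]$.

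Put $Y=1+(Z-\mathbb EZ)/2$. Then $0\le Y\le2$, $\mathbb EY=1$, and $h'$ agrees with $\frac12\mathbb E[Yh]$ at $x$ and $y$. In particular $|h'(x)|\le1/2$. If a pair penalty $\varphi$ depends only on these two coordinates, then $\varphi(0)=0$, Jensen's inequality and $\varphi\ge0$ give

$$\varphi(h')\le\tfrac12\varphi(\mathbb E[Yh])\le\tfrac12\mathbb E[Y\varphi(h)]\le\mathbb E\varphi(h).$$

Since $x,y$ were arbitrary, this holds for every $\varphi_k$. Hence

$$F(h')\le\Phi(\mathbb E\varphi_1(h),\dots,\mathbb E\varphi_q(h))\le\mathbb EF(h)\le\alpha. \qquad\square$$

Next we show that a random hypothesis with small variance in every direction can fluctuate at many points only if many clusters are shattered. The radial projection, mass bound and localization below are adapted from the proof of the higher-order Cheeger inequalities (Lee et al., 2014). We work in $L_1$ and let each point choose its own radius, which avoids any loss depending on the number of clusters. Define

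$$J(\lambda):=\int_0^\lambda\sqrt{\lambda t}\;N(t)\,dt .$$

**Lemma 3.2.** *Let $h$ be a random element of $\mathcal H$ such that $\operatorname{Var}\langle a,h_{\mathcal S}\rangle\le\lambda^2\|a\|^2$ for all $a\in\mathbb R^m$. Then*

$$\sum_{j=1}^m\|z_{x_j}\|_1^2\le C_1J(\lambda).$$

**Proof** Write $\ell_x=\|z_x\|_1$. On the set of points with $\ell_x>0$ define

$$e_x=\frac{z_x}{\ell_x},\qquad d(x,y)=\min_\pm\|e_x\pm e_y\|_1,\qquad\nu(A)=\sum_{j:x_j\in A}\ell_{x_j}^2 .$$

Let $B(v,r)$ denote a closed ball for $d$, and let $U$ be the set of sample points with $\ell_x>0$. We must bound $\nu(U)$.

*Step 1: balls have small mass.* Let $B=B(v,1/2)$. For $x_j\in B$ set $a_j=\pm\ell_{x_j}$, with the sign for which $\|\pm e_{x_j}-e_v\|_1\le1/2$. Set $a_j=0$ otherwise. Then $\sum_ja_jz_{x_j}$ lies within $L_1$ distance $\nu(B)/2$ of $\nu(B)e_v$, so

$$\frac{\nu(B)}2\le\Big\|\sum_ja_jz_{x_j}\Big\|_1\le\lambda\|a\|=\lambda\sqrt{\nu(B)} .$$

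Therefore

$$\nu(B(v,1/2))\le4\lambda^2. \tag{2}$$

*Step 2: separated points give a shattered clustering.* Let $0<r\le1/2$, and let $P\subseteq U$ have all mutual distances greater than $r$. For $v\in P$ and $z\in L_1$ put

$$\beta_v(z)=\Big(\frac r2\|z\|_1-\big\|z-\|z\|_1e_v\big\|_1\Big)_+,\qquad\Psi_v(z)=\beta_v(z)-\beta_v(-z).$$

Each $\beta_v$ is positively homogeneous and 3-Lipschitz. It is nonzero only when $z/\|z\|_1$ is within $r/2$ of $e_v$. The $2|P|$ vectors $\pm e_v$ are more than $r$ apart, so at most one of the $2|P|$ functions $z\mapsto\beta_v(\pm z)$ is nonzero at any $z$. At most two of them therefore change between any two arguments.

It follows that $\frac16\sum_v\epsilon_v\Psi_v$ satisfies the hypotheses of Lemma 3.1 for every choice of signs. Thus the functions $\psi_v(x):=\Psi_v(z_x)/24$ have disjoint supports and are shattered by $\mathcal H$, with $c=\frac12\mathbb Eh$. When $\ell_x>0$ we have $|\psi_v(x)|=\ell_x(r/2-d(x,v))_+/24$, and otherwise $\psi_v(x)=0$. Consequently

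$$\frac r{96}\sqrt{\nu(B(v,r/4))}\le\|\psi_v\|_{\mathcal S}\le\frac r{48}\sqrt{\nu(B(v,r))}. \tag{3}$$

*Step 3: choosing the radii.* Let $r_i=4^{-i}/2$ and $D=2^{12}$. For $v\in U$, let $i(v)$ be the least $i\ge0$ with

$$\nu(B(v,r_{i+1}))\ge\nu(B(v,r_i))/D .$$

It exists because every ball about $v$ has mass at least $\ell_v^2>0$. Put $U_i=\{v\in U:i(v)=i\}$. By minimality and (2), every $v\in U_i$ satisfies $\nu(B(v,r_i))\le4\lambda^2D^{-i}$.

Let $P_i$ be a maximal subset of $U_i$ with mutual distances greater than $r_i$, and apply Step 2 to it with $r=r_i$. By the upper bound in (3), all the resulting clusters have size at most $256^{-i}\lambda$. The balls $B(v,r_i)$, $v\in P_i$, cover $U_i$. The lower bound in (3) then gives

$$\nu(U_i)\le D\sum_{v\in P_i}\nu(B(v,r_i/4))\le192^2D\,16^i\sum_{v\in P_i}\|\psi_v\|_{\mathcal S}^2\le192^2D\,16^i\int_0^{256^{-i}\lambda}2tN(t)\,dt .$$

For $t\le\lambda$, the sum of $16^i$ over those $i\ge0$ with $256^i\le\lambda/t$ is at most $2\sqrt{\lambda/t}$. Summing over $i$ proves the lemma with $C_1=4\cdot192^2D$. □

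Lemma 3.2 controls mean absolute deviations, which can be much smaller than standard deviations when fluctuations are rare. For Lipschitz images of a Gaussian we recover the full variance by applying the lemma conditionally.

**Lemma 3.3.** *If $f:\mathbb R^m\to\mathcal H_{\mathcal S}$ is $\lambda$-Lipschitz, then*

$$V(f):=\mathbb E\|f(g)-\mathbb Ef(g)\|^2\le192\,C_1J(\lambda).$$

**Proof** Extend each $v\in\mathcal H_{\mathcal S}$ to the element $h\in\mathcal H$ of least Euclidean norm with $h_{\mathcal S}=v$. This extension is measurable, being the pointwise limit as $k\to\infty$ of the continuous maps $v\mapsto\operatorname{argmin}_{h\in\mathcal H}(k\|h_{\mathcal S}-v\|^2+\|h\|^2)$.

Fix $s\in(0,1)$ and $g'$. Let $\ell_j$ and $\tau_j$ be the $L_1$ and $L_2$ norms, with respect to $g$, of $f_j(g_s)-\mathbb E_gf_j(g_s)$. The map $g\mapsto f(g_s)$ is $\sqrt s\lambda$-Lipschitz. By the Poincaré inequality, its extension satisfies the hypothesis of Lemma 3.2 with parameter $\sqrt s\lambda$. Hence

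$$\sum_j\ell_j^2\le C_1J(\sqrt s\lambda)\le C_1s^{1/4}J(\lambda).$$

The law of total variance gives $\mathbb E_{g'}\sum_j\tau_j^2\le V(f)$.

For any square-integrable $z=z(g)$ and unit vector $\theta$, two applications of Cauchy–Schwarz give

$$(\mathbb E[z\langle\theta,g\rangle])^2\le\mathbb E|z|\;\mathbb E\big[|z|\langle\theta,g\rangle^2\big]\le\sqrt3\,\|z\|_1\|z\|_2 .$$

Since $g$ is centered, it follows that $\|\mathbb E_g[f_j(g_s)g]\|^2\le\sqrt3\,\ell_j\tau_j$. Apply (1) to each coordinate and use Cauchy–Schwarz again:

$$V(f)\le\sqrt3\int_0^1\mathbb E_{g'}\sum_j\ell_j\tau_j\,\frac{ds}s\le\sqrt{3C_1J(\lambda)V(f)}\int_0^1s^{-7/8}ds .$$

The last integral equals 8 and $V(f)$ is finite, so the claim follows. □

### 3.3 MATCHING BOUNDS ON RADEMACHER COMPLEXITY

The last ingredient is a recentered, dyadic form of the decomposition of Gaussian width by metric projections in (Pathak and Zhivotovskiy, 2026, Theorem 2.2). Recentering lets us treat asymmetric classes.

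**Lemma 3.4.** *Let $T\subset\mathbb R^m$ be nonempty, compact and convex. There are $\lambda$-Lipschitz maps $f_\lambda:\mathbb R^m\to T$, for $\lambda>0$, such that*

$$\gamma(T)\le\sum_{k\in\mathbb Z}2^{-k-1}V(f_{2^k}).$$

**Proof** Define

$$W(\lambda)=\max_{c\in T}\,\mathbb E\max_{v\in T}\Big[\langle g,v-c\rangle-\frac{\|v-c\|^2}{2\lambda}\Big],$$

and let $c_\lambda$ attain the outer maximum. The inner maximizer $f_\lambda(g)$ is the Euclidean projection of $c_\lambda+\lambda g$ onto $T$, so it is $\lambda$-Lipschitz. Moreover $c_\lambda=\mathbb Ef_\lambda(g)$. Otherwise, replacing $c_\lambda$ by this mean while keeping $v=f_\lambda(g)$ would strictly increase the expectation.

Using $c_\lambda$ and $f_\lambda$ as candidates in $W(\lambda/2)$ gives

$$W(\lambda)-W(\lambda/2)\le\frac{V(f_\lambda)}{2\lambda}.$$

We also have $\gamma(T)-\operatorname{diam}(T)^2/(2\lambda)\le W(\lambda)\le m\lambda/2$. Telescoping over $\lambda=2^k$ finishes the proof. □

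We can now prove the main theorem.

**Theorem 3.5.** *There is a universal constant $C_0$ such that, for every pairwise class $\mathcal H$ and every sample $\mathcal S$, writing $\kappa=\kappa_{\mathcal S}(\mathcal H)$,*

$$\frac\kappa{\sqrt2}\;\le\;\widehat{\mathcal R}_{\mathcal S}(\mathcal H)\;\le\;\frac{C_0}m\int_0^\infty N(t)\,dt\;\le\;2C_0\,\kappa\log\frac e\kappa. \tag{4}$$

**Proof** If $(\psi_i)$ is shattered, optimizing each sign and applying Khintchine's inequality gives

$$m\widehat{\mathcal R}_{\mathcal S}(\mathcal H)\ge\sum_i\mathbb E|\langle\sigma,(\psi_i)_{\mathcal S}\rangle|\ge\frac1{\sqrt2}\sum_i\|\psi_i\|_{\mathcal S}.$$

This proves the first inequality.

For the second, Lemmas 3.3 and 3.4 give

$$\gamma(\mathcal H_{\mathcal S})\le96C_1\sum_{k\in\mathbb Z}2^{-k}J(2^k)=96C_1\int_0^\infty N(t)\sqrt t\sum_{k:2^k\ge t}2^{-k/2}\,dt\le384C_1\int_0^\infty N(t)\,dt,$$

and Gaussian comparison applies.

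For the third, shattered functions satisfy $|\psi_i|\le1$ and have disjoint supports. Hence $\kappa\le1$ and

$$N(t)\le\min\Big(m,\frac{m\kappa}t,\frac m{t^2}\Big). \tag{5}$$

If $\kappa=0$ then $N$ vanishes. Otherwise, integrate these three bounds over $(0,\kappa)$, $(\kappa,1/\kappa)$ and $(1/\kappa,\infty)$ respectively. The total is $2m\kappa\log(e/\kappa)$. □

Since $m\kappa\ge tN(t)$ for all $t$, the first two inequalities in (4) match up to a constant whenever $tN(t)$ decays geometrically, along dyadic $t$, on both sides of its maximum. We have not tried to optimize $C_0$.

**Penalties On Triples**

The restriction to pairs is necessary. Let $m$ be even, and let $\mathcal H_{\mathcal S}$ be the Euclidean unit ball in the space of polynomials of degree less than $m/2$, evaluated at $1,\dots,m$. This class can be defined by penalties on at most three points. Adjoin the entries of the table of halved finite differences to the domain, impose $2h(j,k+1)=h(j+1,k)-h(j,k)$, and require row $k=m/2$ to vanish.

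A nonzero polynomial in this space has fewer than $m/2$ zeros, so no two have disjoint supports, even on the sample. Thus $\kappa\le1/m$. If $\Pi$ is the orthogonal projection onto the space, then

$$m\widehat{\mathcal R}_{\mathcal S}(\mathcal H)=\mathbb E\|\Pi\sigma\|\ge\mathbb E\|\Pi\sigma\|^2/\sqrt m=\sqrt m/2 .$$

The gap is therefore polynomial.

#### 3.3.1 Comparison

Generic chaining characterizes Gaussian and Rademacher averages of arbitrary sets up to constants (Talagrand, 1987; Bednorz and Latała, 2014). It does so through hierarchies of partitions of the set of hypotheses. Theorem 3.5 uses one clustering of the domain.

The closest general bound in terms of the domain is that of (Rudelson and Vershynin, 2006), which uses shattered sets of single points. For a binary class of VC dimension $d$ on the sample, such sets locate the complexity only between the orders $d/m$ and $\sqrt{d/m}$. For the binary classes studied below, shattering clusters reduces this quadratic gap to a logarithm. For Lipschitz classes, upper bounds through coverings of the domain appear in (von Luxburg and Bousquet, 2004).

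Theorem 3.2 of (Lever, 2010) applies to all strongly convex regularizers, pairwise or not. Its proof bounds the complexity by $\frac1m\sum_A\sqrt{|A|_{\mathcal S}}$ plus a term for variation inside clusters, and the sum is then minimized over clusterings. For pairwise classes, Theorem 3.5 shows that a weighted form of the first term suffices by itself, once it is maximized over shattered clusterings.

## 4 APPLICATION TO TRANSDUCTION

Let $\mathcal G$ be an undirected graph on the vertex set $\mathcal X$, with weights $w_{xy}\ge0$. Write $\partial(A)$ for the weight of the edges leaving $A$. For a partition $\mathcal C$, write $\operatorname{cut}(\mathcal C)$ for the weight of the edges between different parts, and define $\operatorname{cut}(h)$ likewise for a labeling. For $\phi\ge0$ put

$$\mathcal H_\phi:=\{h\in\{-1,1\}^{\mathcal X}:\operatorname{cut}(h)\le\phi\},\qquad\kappa_{\mathcal S}(\phi):=\frac1m\max_{\operatorname{cut}(\mathcal C)\le\phi}\sum_{A\in\mathcal C}\sqrt{|A|_{\mathcal S}}\,.$$

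The same class has parameter $4\phi$ in (Lever, 2010).

### 4.1 THE COMPLEXITY OF BOUNDED-CUT CLASSIFIERS

The class $\mathcal H_\phi$ is not convex, so we pass to its relaxation and round. The rounding does not increase the cut budget.

**Theorem 4.1.** *For every weighted graph, every sample $\mathcal S$ and every $\phi\ge0$, writing $\kappa=\kappa_{\mathcal S}(\phi)$ and $C=18C_0$,*

$$\frac\kappa{\sqrt2}\le\widehat{\mathcal R}_{\mathcal S}(\mathcal H_\phi)\le C\kappa\log\frac e\kappa. \tag{6}$$

**Proof** If $\operatorname{cut}(\mathcal C)\le\phi$, then $\mathcal H_\phi$ shatters the indicators of the parts of $\mathcal C$. The lower bound follows as in Theorem 3.5.

For the upper bound put $\mathrm{TV}(h)=\sum_{\{x,y\}}w_{xy}|h(x)-h(y)|$. The pairwise class

$$\mathcal B_\phi=\{h:\mathcal X\to[-1,1]\;:\;\mathrm{TV}(h)\le2\phi\}$$

contains $\mathcal H_\phi$, and $\kappa_{\mathcal S}(\mathcal B_\phi)\ge\kappa$. By Theorem 3.5 it suffices to prove $\kappa_{\mathcal S}(\mathcal B_\phi)\le9\kappa$. We may assume $\phi>0$, since a sufficiently small positive budget admits the same partitions as budget zero.

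We claim that any disjoint sets $A_i$ satisfy

$$\sum_i\sqrt{|A_i|_{\mathcal S}}\le m\kappa\Big(1+\frac2\phi\sum_i\partial(A_i)\Big). \tag{7}$$

A group of these sets with total boundary at most $\phi$ contributes at most $m\kappa$, because adding the complement of their union gives an admissible partition. A single set contributes at most $\sqrt m\le m\kappa$, whatever its boundary. Start with one group for each set, and merge two groups whenever their combined boundary total is at most $\phi$. At the end, at most one group has total at most $\phi/2$. This bounds the number of groups and proves (7).

Now let $\mathcal B_\phi$ shatter $(\psi_i)$. By symmetry and convexity, $\sum_i\epsilon_i\psi_i\in\mathcal B_\phi$ for all signs. At most two of the $\psi_i$ change along any edge. For independent random signs, $\mathbb E|\epsilon_1a+\epsilon_2b|\ge(|a|+|b|)/2$. Hence

$$\sum_i\mathrm{TV}(|\psi_i|)\le2\,\mathbb E\,\mathrm{TV}\Big(\sum_i\epsilon_i\psi_i\Big)\le4\phi. \tag{8}$$

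Put $A_i^\tau=\{x:|\psi_i(x)|>\tau\}$. Then $|\psi_i|=\int_0^1\mathbf 1_{A_i^\tau}d\tau$ and $\mathrm{TV}(|\psi_i|)=\int_0^1\partial(A_i^\tau)d\tau$. The triangle inequality, (7) and (8) give

$$\sum_i\|\psi_i\|_{\mathcal S}\le\int_0^1\sum_i\sqrt{|A_i^\tau|_{\mathcal S}}\,d\tau\le9m\kappa. \qquad\square$$

The proof shows that (6) also holds with $\mathcal B_\phi$ in place of $\mathcal H_\phi$. The complexity of $\mathcal B_\phi$ is the average value of a linear program, so it gives an efficiently estimable proxy for both $\kappa$ and $\widehat{\mathcal R}_{\mathcal S}(\mathcal H_\phi)$.

#### 4.1.1 Both Bounds Are Attained

For a disjoint union of cliques with $\phi=0$ we have $\widehat{\mathcal R}_{\mathcal S}(\mathcal H_\phi)\le\kappa$, so the lower bound is sharp up to a constant.

For the upper bound we use diamond graphs. Let $\mathcal G_0$ be a path with two edges. Its ends $a,b$ are the *poles*, and its midpoint is the sample. To form $\mathcal G_{k+1}$, take a four-cycle $a,p,b,q$ with poles $a,b$. Replace each edge by a copy of $\mathcal G_k$, attached at its poles, and take the union of the four samples. Diamond graphs are known to have isoperimetric dimension two (Baudier et al., 2022), and we include the short argument that we need.

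**Theorem 4.2.** *On the unweighted planar graph $\mathcal G_k$, with $m=4^k$ and $\phi=2^k$,*

$$2^{-k}\le\kappa\le4\cdot2^{-k}\qquad\text{and}\qquad\widehat{\mathcal R}_{\mathcal S}(\mathcal H_\phi)\ge\Big(1+\frac k2\Big)2^{-k}\ge\frac16\kappa\log\frac e\kappa .$$

**Proof** We first show by induction that $\partial(A)\ge\sqrt{|A|_{\mathcal S}}$ whenever $A$ contains neither pole. This is clear in $\mathcal G_0$. The poles of $\mathcal G_k$ are joined by $2^k$ edge-disjoint paths. If such a set $A$ in $\mathcal G_{k+1}$ contains $p$ or $q$, it separates the poles of two copies, so $\partial(A)\ge2^{k+1}\ge\sqrt{|A|_{\mathcal S}}$. Otherwise the induction hypothesis applies in all four copies, and the square root is subadditive.

At most two parts of a partition contain a pole. Hence $m\kappa\le2\phi+2\sqrt m=4\cdot2^k$. The trivial partition gives $\kappa\ge2^{-k}$.

Let $M_k$ be the maximum of $\langle\sigma,h_{\mathcal S}\rangle$ over labelings of $\mathcal G_k$ with $h(a)=1$, $h(b)=-1$ and cut at most $2^k$. Then $M_0=1$. Consider the branch $a,p,b$ of $\mathcal G_{k+1}$. Let $M',M''$ be these maxima in its two copies, and let $T',T''$ be their sums of signs. We may cut the first copy and label the second $-1$, or label the first $+1$ and cut the second. The better choice earns

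$$\max(M'-T'',\,T'+M'')=\tfrac12(M'+M''+T'-T'')+\tfrac12|Q-T|,$$

where $Q=M'-M''$ and $T=T'+T''$. Exchanging the copies shows that $\mathbb E|Q-T|=\mathbb E|Q+T|$. Both are therefore at least $\mathbb E|T|\ge2^k$.

Adding the two branches gives $\mathbb EM_{k+1}\ge2\,\mathbb EM_k+2^k$, so $\mathbb EM_k\ge(1+k/2)2^k$. Finally, $\kappa\log(e/\kappa)\le4\cdot2^{-k}(1+k\log2)\le6\cdot2^{-k}(1+k/2)$. □

#### 4.1.2 Comparison With Earlier Bounds

Take the square grid on $m$ vertices, with $\mathcal S=\mathcal X$ and $\phi=\sqrt m$. A set $A$ containing at most half the vertices has $\partial(A)\ge\sqrt{|A|}$ (Bollobás and Leader, 1991). So $\kappa\le3/\sqrt m$, and (6) gives $O(m^{-1/2}\log m)$.

The VC and resistance bounds give no better than order $m^{-1/4}$ here. For the first, any $\lfloor\phi/4\rfloor$ vertices are shattered. The second, from (Lever, 2010, Corollary 4.2), is $\sqrt{|\mathcal C|/m}+\sqrt{4\phi\rho/m}$, where $\rho$ is the mean squared distance to the centroids in the square-root resistance metric. Distinct vertices have resistance at least $1/4$, so $\rho\ge(m-|\mathcal C|)/(8m)$.

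On a path, Lever observed that the VC bound of (Kleinberg et al., 2004) beats the resistance bound. The integral in (4) recovers that VC bound on every connected graph, with no logarithmic loss. Let $\phi^\star$ be the minimum cut and put $b=4\phi/\phi^\star$. If $\mathcal B_\phi$ shatters at least two nonzero clusters, each vanishes somewhere, so (8) gives $\sum_i\max|\psi_i|\le b$. Hölder's inequality yields $\sum_i\|\psi_i\|_{\mathcal S}^{2/3}\le(b^2m)^{1/3}$. Together with (5), this gives $\int N(t)\,dt\le\sqrt m+4\sqrt{bm}$, and therefore

$$\widehat{\mathcal R}_{\mathcal S}(\mathcal H_\phi)=O\Big(\sqrt{(1+\phi/\phi^\star)/m}\Big).$$

Two other lines of work are close to Theorem 4.1. Comparing the square root of a volume with its boundary is the heuristic of (Imry and Ma, 1975), and the planar theorem of (Leighton and Shor, 1989) makes such a comparison rigorous with a factor $\log^{3/4}m$. Theorems 4.1 and 4.2 show that the exponent for arbitrary graphs is exactly 1. One could also approach undirected cuts by replacing the graph with a tree (Räcke and Shah, 2014). That step alone distorts cuts by $\Theta(\log|\mathcal X|)$ in the worst case (Hajiaghayi, 2026), whereas (6) has no dependence on $|\mathcal X|$.

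### 4.2 TRANSDUCTIVE RISK

Let the graph have $m+u$ vertices and an arbitrary labeling $y\in\{-1,1\}^{\mathcal X}$. A uniformly random set $\mathcal S$ of $m$ vertices is labeled, and the remaining set $\mathcal T$ is the test set. Write $\operatorname{risk}_A(h)$ for the fraction of $A$ on which $h\ne y$. Let $\mathcal R^{\rm trs}_k$ and $\kappa_k$ be the averages of $\widehat{\mathcal R}_A(\mathcal H_\phi)$ and $\kappa_A(\phi)$ over the $k$-element subsets $A$. By (6) and concavity,

$$\kappa_k/\sqrt2\le\mathcal R^{\rm trs}_k\le C\kappa_k\log(e/\kappa_k). \tag{9}$$

Standard symmetrization now identifies the best possible uniform risk bound.

**Theorem 4.3.** *Let $k=\min(m,u)\ge1$ and $\Delta=\sup_{h\in\mathcal H_\phi}|\operatorname{risk}_{\mathcal T}(h)-\operatorname{risk}_{\mathcal S}(h)|$. Then*

$$\frac{\kappa_k}{2\sqrt2}\le\max_y\mathbb E\Delta\le C\kappa_k\log\frac e{\kappa_k}.$$

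*Moreover, with the infimum taken over all learners,*

$$\frac ku\cdot\frac{\kappa_k}{2\sqrt2}\le\inf_{\hat h}\max_y\mathbb E\Big[\operatorname{risk}_{\mathcal T}(\hat h)-\min_{h\in\mathcal H_\phi}\operatorname{risk}_{\mathcal T}(h)\Big]\le2C\kappa_k\log\frac e{\kappa_k},$$

*and empirical risk minimization over $\mathcal H_\phi$ achieves the upper bound.*

**Proof** Let $A$ be the smaller of $\mathcal S$ and $\mathcal T$, and let $A'$ be a random $k$-element subset of the other. Since $\mathcal H_\phi=-\mathcal H_\phi$, Jensen's inequality gives

$$\mathbb E\Delta\le\mathbb E\sup_{h\in\mathcal H_\phi}\big(\operatorname{risk}_{A'}(h)-\operatorname{risk}_A(h)\big).$$

Pair the points of $A$ and $A'$ at random. Swapping the pairs independently preserves their joint law, and the loss at $x$ is $(1-y(x)h(x))/2$. Hence $\mathbb E\Delta\le\mathcal R_k^{\rm trs}$. Empirical risk minimization has excess risk at most $2\Delta$, so (9) gives both upper bounds.

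For the lower bounds, draw $y$ uniformly at random. A hypothesis chosen from the labels on $A$ to minimize the risk there has expected risk $\frac12-\frac12\mathcal R_k^{\rm trs}$ on $A$, and $\frac12$ on its complement. Thus $\mathbb E\Delta\ge\frac12\mathcal R_k^{\rm trs}$. Similarly, every learner has expected test risk $\frac12$, while the best hypothesis on $\mathcal T$ has expected test risk $\frac12-\frac12\mathcal R_u^{\rm trs}$. Now apply (9) and $u\kappa_u\ge k\kappa_k$, which holds because enlarging a sample cannot decrease any cluster size. □

When a constant fraction of the vertices is labeled, Theorem 4.3 determines the minimax excess risk on every graph up to the factor $\log(e/\kappa_k)$. When $m\ll u$ it still determines the uniform deviation to that accuracy. A learner that does not rely on uniform convergence may then do better, and we do not determine its optimal rate.

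## 5 APPLICATION TO MONOTONE CLASSIFICATION

Theorem 3.5 also gives explicit answers for directed structures. Let $\preceq$ be a partial order on $\mathcal X$, and let $\mathcal M$ be the class of nondecreasing functions $\mathcal X\to\{-1,1\}$. Its VC dimension is the size of the largest antichain. Its Rademacher complexity is governed by antichains of sets. Call disjoint sets *mutually incomparable* if no point of one is comparable with a point of another.

**Theorem 5.1.** *For any partial order and any sample, let $\kappa$ be the maximum of $\frac1m\sum_i\sqrt{|A_i|_{\mathcal S}}$ over families of mutually incomparable sets. Then*

$$\frac\kappa{\sqrt2}\le\widehat{\mathcal R}_{\mathcal S}(\mathcal M)\le2C_0\,\kappa\log\frac e\kappa .$$

**Proof** Given such a family, call $A_i$ positive if its Rademacher signs have positive sum. Label a point $+1$ exactly when it is equal to or above a point of a positive set. This labeling is monotone and takes a majority sign on each $A_i$. It is independent of the signs outside the family, which therefore contribute zero in expectation. Khintchine's inequality gives the lower bound.

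For the upper bound, $\mathcal M$ lies in the pairwise class $\mathcal H$ of nondecreasing functions into $[-1,1]$. Suppose $\mathcal H$ shatters $(\psi_i)$ about the function $c$, and put

$$A_i^\tau=\{x:|c(x)-\tau|<|\psi_i(x)|\}.$$

If $x\in A_i^\tau$ and $x'\in A_j^\tau$ with $i\ne j$, suitable signs give a monotone $h$ with $h(x)>\tau>h(x')$. The opposite signs reverse both inequalities. So, for each $\tau$, the sets $A_i^\tau$ are mutually incomparable.

Since $|c|+|\psi_i|\le1$, we have $2|\psi_i|=\int_{-1}^1\mathbf 1_{A_i^\tau}\,d\tau$. Therefore

$$\sum_i\|\psi_i\|_{\mathcal S}\le\frac12\int_{-1}^1\sum_i\sqrt{|A_i^\tau|_{\mathcal S}}\,d\tau\le m\kappa .$$

Thus $\kappa_{\mathcal S}(\mathcal H)\le\kappa\le1$, and Theorem 3.5 applies. □
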